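\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\vecone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ccomp}{c_{\mathrm{comp}}}
\newcommand{\ccomm}{c_{\mathrm{comm}}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Instance-Wise Optimality of Equal Consensus Allocation\\ in Decentralized Gradient Descent, and Its Sharp Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a budget of gradient steps and consensus rounds, how should decentralized gradient descent (DGD) interleave them? Equal allocation is known to minimize an upper bound on the error. We compare it with every other schedule on the actual dynamics, and we allow the competing schedule to be tuned to the network and the objectives. For positive semidefinite weight matrices, and up to rounding of the ratio of the two budgets, we obtain three results. First, on every instance, equal allocation minimizes the long-run prediction error of streaming least squares and the long-run drift caused by heterogeneous objectives. Second, it has exactly the best linear rate when the weights are nonnegative and the local Hessians commute. The same holds for general Hessians, among schedules that communicate at every iteration, below an explicit stepsize threshold set by an eigengap. Third, we determine the largest possible advantage of an uneven schedule on general quadratics. Over a horizon on which the slowest mode of equal allocation shrinks by the factor $e^{-\tau}$, no schedule has a contraction factor below $(2-\tau)/(2+\tau)$, and this is sharp for every $\tau\in(0,2]$. Uneven schedules can therefore have an arbitrarily faster linear rate than all constant ones, although they cannot halve the error more than about $4\%$ sooner.
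\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, resource allocation, local updates, matrix inequalities
\end{IEEEkeywords}

\section{Introduction}

Decentralized optimization spends two resources: gradient evaluations at the agents and exchanges between neighbors~\cite{nedic2018}. Decentralized gradient descent (DGD)~\cite{nedic2009} uses one of each per iteration. Variants with several consensus rounds or several local steps~\cite{tsianos2012,berahas2019,berahas2021,choi2022} change this ratio. The timing can be changed as well. A given number of rounds can be spread evenly, used in bursts, or placed at random.

Ren, Michelusi and Larsson~\cite{ren2026} formulated the timing as an allocation problem for multi-consensus DGD (mcDGD). They tie the stepsize to the number of rounds, derive an upper bound on the error, and show that equal allocation minimizes this bound. They leave open fixed stepsizes, iterations without communication, and the division of the budget between the two resources.

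The minimizer of an upper bound need not be the best schedule. To know whether equal allocation is the right design, one needs a \emph{lower} bound on the error of every competing schedule. In this paper we prove such bounds separately for each network and each set of objectives. They apply even to a designer who knows the instance completely.

Existing analyses of DGD treat prescribed schedules~\cite{berahas2019,berahas2021,choi2022,larsson2025,versini2026} or design schedules from upper bounds~\cite{ren2026,michelusi2026}. If the weight matrix commutes with the Hessian, the modes decouple, and the problem falls within the scope of Hajek's theory of regular sequences~\cite{hajek1985}. With different local Hessians the two matrices do not commute, and much less is known. Traces of products of two positive semidefinite matrices have been compared with that of the evenly interleaved product in special cases, such as $2\times2$ matrices~\cite{ando2000}. For two reversible Markov kernels, alternation has no larger asymptotic variance than independent random selection~\cite{andrieu2016}. Varying only the diagonal factors in a product of nonnegative matrices is covered by classical convexity arguments~\cite{kingman1961,hutson2001}. To our knowledge, no earlier result shows that a consensus schedule is optimal among all schedules on general instances.

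\textbf{Contributions:} 1) Equal allocation minimizes the long-run error caused by gradient noise and by heterogeneity, on every instance and against all placements of the rounds (Propositions~\ref{prop:noise} and~\ref{prop:drift}). 2) It has exactly the best linear rate in two broad regimes (Propositions~\ref{prop:nonneg} and~\ref{prop:gap}), the second of which includes the recursion of~\cite{ren2026} with a fixed stepsize. 3) In the first regime, a constant schedule is within a factor $1.21$ of optimal even when the split of the budget is free (Proposition~\ref{prop:split}). 4) Outside these regimes equal allocation can lose, and we determine exactly by how much (Propositions~\ref{prop:pade} and~\ref{prop:sharp}).

\section{DGD with an Arbitrary Schedule}

\subsection{System Model}

Agent $n\in\{1,\dots,N\}$ holds a function $f_n:\mathbb{R}^M\to\mathbb{R}$ and a local variable $x_n$. The agents seek the minimizer $x_\star$ of
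\[
F(x)=\frac1N\sum_{n=1}^N f_n(x).
\]
We stack the local variables in $\bx\in\mathbb{R}^{NM}$, and put $f(\bx)=\sum_nf_n(x_n)$ and $\bx_\star=\vecone\otimes x_\star$. The symbol $W$ denotes both the $N\times N$ weight matrix and $W\otimes I_M$. The two available operations are
\begin{equation}\label{eq:ops}
\text{gradient step: }\ \bx\mapsto\bx-\eta\nabla f(\bx),
\qquad
\text{consensus round: }\ \bx\mapsto W\bx .
\end{equation}
They cost $\ccomp>0$ and $\ccomm>0$, respectively.

\subsection{Schedules}

A \emph{cycle} $(\ell,k)$ consists of $\ell$ gradient steps followed by $k$ consensus rounds. \emph{Equal allocation} repeats one cycle with integers $\ell,k\ge1$, as in~\cite{berahas2021}. We compare $Q$ repetitions with all sequences of cycles in
\[
\cA_Q(\ell,k)=\Big\{(\ell_i,k_i)_{i=1}^Q:\ \ell_i,k_i\in\mathbb{Z}_{\ge0},\quad T:=\sum_i\ell_i=Q\ell,\quad K:=\sum_ik_i\le Qk\Big\}.
\]
If $\ell=1$ or $k=1$, this set contains \emph{every} interleaving of $Q\ell$ gradient steps and at most $Qk$ rounds that begins with a gradient step and ends with a round. For $\ell=1$, cut the sequence before each gradient step. For $k=1$, cut it after each round and append empty cycles. Budgets with a non-integer ratio are covered by rounding in favor of communication. For example, every schedule with $K\ge T$ belongs to $\cA_T(1,\lceil K/T\rceil)$.

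For quadratic objectives with Hessians $H_n$, put $H=\diag(H_1,\dots,H_N)$ and $G=I-\eta H$. Define
\[
\Phi=W^{k_Q}G^{\ell_Q}\cdots W^{k_1}G^{\ell_1},
\qquad
\rho_\star=\rho(W^kG^\ell),
\]
where $\rho$ is the spectral radius. The matrix $\Phi$ propagates the initial error. Thus $\|\Phi\|$ is the contraction factor of the schedule, and $\rho(\Phi)$ is its linear rate when it is repeated. Grouping the factors symmetrically shows that equal allocation satisfies
\begin{equation}\label{eq:equal}
\rho_\star^{Q}\le\|(W^kG^\ell)^Q\|\le\rho_\star^{Q-1}.
\end{equation}

\subsection{Notation and assumptions}

Norms are Euclidean or spectral. A \emph{positive contraction} is a symmetric matrix $A$ with $0\preceq A\preceq I$, and $A^0=I$. For symmetric $A\succ-I$, we write
\[
S(A)=(I-A)(I+A)^{-1}=2(I+A)^{-1}-I .
\]

\begin{assumption}
$W$ is a positive contraction, $W\vecone=\vecone$, and its second largest eigenvalue is $\nu<1$.
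\end{assumption}

\begin{assumption}\label{ass:f}
Each $f_n$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $0<\eta\le1/L$.
\end{assumption}

Unlike~\cite{ren2026}, we require $W\succeq0$. This can be arranged by using the weights $(I+W)/2$.

A positive contraction preserves the norm of a vector only if it fixes that vector. Hence $\|XY\|<1$ for positive contractions $X,Y$ that have no common nonzero fixed vector. In particular, $\rho_\star<1$.

\section{Convergence Analysis of Arbitrary Schedules}

We measure every schedule against a single reference vector built from equal allocation. Telescoping the distance to a fixed vector is a familiar device in regret analysis~\cite{zinkevich2003}. Here we choose the vector so that all inequalities are tight for equal allocation.

\begin{lemma}[One run of identical steps]\label{lem:run}
Let $A$ be a positive contraction, $j\ge0$, and $x'=A^jx$. For every $v$,
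\[
\|x'-v\|^2-\|x-v\|^2\le v^\top S(A^j)v,
\]
with equality if $x+x'=v$. The right side is concave and nondecreasing in real $j\ge0$.
\end{lemma}

\begin{proof}
Put $S=S(A^j)\succeq0$ and $w=x+x'$. Then $x-x'=Sw$, so the left side equals
\[
-\langle Sw,w-2v\rangle=v^\top Sv-(w-v)^\top S(w-v).
\]
An eigenvalue $e^{-\theta}$ of $A$ gives the eigenvalue $\tanh(j\theta/2)$ of $S$. A zero eigenvalue gives $0$ at $j=0$ and $1$ for $j>0$. Both functions are concave and nondecreasing.
\end{proof}

The next lemma handles errors that are injected continually.

\begin{lemma}[Accumulated error]\label{lem:cost}
Let $X,Y$ be positive contractions with no common nonzero fixed vector, and let $g$ be a vector. Suppose that a round maps the state $\xi$ to $X\xi$, and that a gradient step incurs the loss $\langle g,\xi\rangle$ and maps $\xi$ to $Y\xi+g$. Let $a$ be the fixed point of the cycle $(\ell,k)$. Starting from $a$, let $b$ be the state after the $\ell$ gradient steps, and let $E_\star$ be their total loss. Then every schedule in $\cA_Q(\ell,k)$, started at any $\xi_0$, has total loss at least
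\[
QE_\star-\tfrac12\|\xi_0-a-b\|^2 .
\]
\end{lemma}

\begin{proof}
Since $\|X^kY^\ell\|<1$, all quantities in the statement are continuous in $Y$. We may therefore assume $\|Y\|<1$. Put $h=(I-Y)^{-1}g$ and $v=a+b$.

A gradient step from $\xi$ to $\xi^+$ has loss $\langle g,h\rangle+\langle h,\xi-\xi^+\rangle$. A run of $j$ such steps from $\xi$ to $\xi'$ therefore has loss $E=j\langle g,h\rangle+\langle h,\xi-\xi'\rangle$. It also satisfies $\xi'-h=Y^j(\xi-h)$. Lemma~\ref{lem:run}, applied to $\xi-h$ with reference vector $v-2h$, gives
\begin{equation}\label{eq:runY}
\|\xi'-v\|^2-\|\xi-v\|^2\le2E+\phi(j),
\qquad
\phi(j):=(v-2h)^\top S(Y^j)(v-2h)-2j\langle g,h\rangle .
\end{equation}
For a run of $j$ rounds, it gives
\begin{equation}\label{eq:runX}
\|\xi'-v\|^2-\|\xi-v\|^2\le\chi(j):=v^\top S(X^j)v .
\end{equation}
Both are equalities when $\xi+\xi'=v$. Following the cycle $a\to b\to a$ thus shows that $\phi(\ell)+\chi(k)=-2E_\star$.

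Now sum \eqref{eq:runY} and \eqref{eq:runX} along a competing schedule with total loss $E_{\rm tot}$. Both $\phi$ and $\chi$ are concave, and $\chi$ is nondecreasing. Hence
\[
-\|\xi_0-v\|^2\le2E_{\rm tot}+Q\big(\phi(\ell)+\chi(k)\big)=2E_{\rm tot}-2QE_\star .\qedhere
\]
\end{proof}

To bound a linear rate from below, we need a homogeneous function of the state that cannot decay too fast, in the spirit of the antinorms of~\cite{guglielmi2013}. We use an indefinite quadratic form.

\begin{lemma}[Persistence of a slow mode]\label{lem:cone}
Let $A$ be symmetric, $u$ a unit vector, $J=2uu^\top-I$, and $c>0$. Suppose that $A+cI\succ0$, that $A\succeq cJ$, and that $y^\top Ay\le c$ for all unit vectors $y\perp u$. Then $AJA\succeq c^2J$.
\end{lemma}

\begin{proof}
Put $S=S(A/c)=2c(cI+A)^{-1}-I$. The hypothesis $cI+A\succeq2cuu^\top$ is equivalent to $u^\top Su\le0$. For a unit vector $y\perp u$, Jensen's inequality gives
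\[
y^\top(cI+A)^{-1}y\ge\frac1{c+y^\top Ay}\ge\frac1{2c},
\]
so $y^\top Sy\ge0$. For $x=\alpha u+y$ with any $y\perp u$, it follows that
\[
x^\top(JS+SJ)x=2(\alpha^2u^\top Su-y^\top Sy)\le0 .
\]
Multiplying $JS+SJ\preceq0$ on both sides by $cI+A$ yields $2c^2J-2AJA\preceq0$.
\end{proof}

We first bound the transient without any further assumption on the instance.

\begin{proposition}[Universal lower bound on the transient]\label{prop:pade}
Consider any quadratic instance with $\rho_\star>0$, and write $\rho_\star^Q=e^{-\tau}$. There is a unit vector $u$ such that every schedule in $\cA_Q(\ell,k)$ satisfies
\begin{equation}\label{eq:pade}
\|\Phi u\|\ge\frac{2-\tau}{2+\tau}.
\end{equation}
\end{proposition}

\begin{proof}
Put $X=W^k$ and $Y=G^\ell$. The spectrum of $XY$ is nonnegative, so $\rho_\star$ has a real unit eigenvector $a$. Write $Ya=\beta b$ and $Xb=\alpha a$, where $\|b\|=1$, $\alpha,\beta\in(0,1]$ and $\alpha\beta=\rho_\star$. Since $a^\top b>0$, we can define $u=(a+b)/\|a+b\|$.

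We have $(I+X/\alpha)b=a+b$, and hence $S(X/\alpha)(a+b)=b-a$. Therefore $u^\top S(X/\alpha)u=0$. Put $\sigma=(1-\alpha)/(1+\alpha)$. The function $t\mapsto(t+\sigma)/(1+\sigma t)$ is concave on $[-1,1]$ and maps $S(X/\alpha)$ to $S(X)$. Jensen's inequality gives
\[
u^\top S(X)u\le\sigma\le\tfrac12\ln(1/\alpha).
\]
In the same way, $u^\top S(Y)u\le\frac12\ln(1/\beta)$.

Let $r=\|\Phi u\|$. Apply Lemma~\ref{lem:run} to each factor of $\Phi$, starting from $u$ and using $v=(1+r)u$. By concavity and monotonicity,
\[
1\le\|\Phi u-v\|^2\le r^2+(1+r)^2Q\,u^\top\big(S(X)+S(Y)\big)u\le r^2+(1+r)^2\frac{\tau}{2}.
\]
Thus $(1-r)/(1+r)\le\tau/2$, which is \eqref{eq:pade}.
\end{proof}

\begin{remark}
The right side of \eqref{eq:pade} equals $e^{-\tau}-\mathcal{O}(\tau^3)$. If some schedule has $\|\Phi\|\le1/2$, then $\tau\ge2/3$. Since $1.04\cdot\frac23>\ln2$, \eqref{eq:equal} shows that equal allocation has the same guarantee after $\lceil1.04\,Q\rceil+1$ cycles.
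\end{remark}

\section{Optimizing the Number of Consensus Rounds}

We now show that equal allocation is exactly optimal, first for the residual errors and then for the linear rate. Let $\bx_t$ be the point at which gradient step $t=0,\dots,T-1$ is taken, and let $\be_t=\bx_t-\bx_\star$.

For the noise model, replace $\nabla f(\bx_t)$ in \eqref{eq:ops} by $\hat H_t\be_t-\zeta_t$. The pairs $(\hat H_t,\zeta_t)$ are i.i.d., and
\[
0\preceq\hat H_t\preceq LI,\qquad \E\hat H_t=H,\qquad \E[\zeta_t\mid\hat H_t]=0,\qquad \E\zeta_t\zeta_t^\top=\Sigma .
\]
We measure the error by $\mathcal{E}_t=\E[\be_t^\top\Sigma\be_t]$. For isotropic noise, this is proportional to the mean squared distance to $\bx_\star$. In streaming least squares with a common true parameter and independent label noise of variance $\sigma^2$, we have $\Sigma=\sigma^2H$. Then $\mathcal{E}_t$ is proportional to the total excess prediction error. The agents may have different, rank-deficient regressor distributions.

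\begin{proposition}[Optimality under gradient noise]\label{prop:noise}
Let $\mathcal{E}_\star$ be the long-run average of $\mathcal{E}_t$ under equal allocation. For each instance, initial point and pair $(\ell,k)$, there is a constant $C$ such that, for all $Q$ and all schedules in $\cA_Q(\ell,k)$,
\[
\frac1T\sum_{t=0}^{T-1}\mathcal{E}_t\ge\mathcal{E}_\star-\frac CT .
\]
\end{proposition}

\begin{proof}
Let $\xi$ be the vectorization of $\E\be\be^\top$. A round maps $\xi$ to $X\xi$, and a gradient step maps it to $Y\xi+g$, where
\[
X=W\otimes W,\qquad Y=\E\big[(I-\eta\hat H_t)\otimes(I-\eta\hat H_t)\big],\qquad g=\eta^2\operatorname{vec}\Sigma .
\]
Both $X$ and $Y$ are positive contractions, and the loss $\langle g,\xi\rangle$ equals $\eta^2\mathcal{E}_t$.

Suppose that both fix $\operatorname{vec}Z$. Since $WZW=Z$, every column of $Z$ has the form $\vecone\otimes z$. Since $Y\preceq I\otimes G\preceq I$, we also have $HZ=0$. Strong convexity of $F$ then forces $Z=0$.

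Hence equal allocation converges to its periodic orbit, and Lemma~\ref{lem:cost} applies with $E_\star=\ell\eta^2\mathcal{E}_\star$.
\end{proof}

By conditioning, the same bound holds for random schedules that are independent of the data.

We return to exact gradients. When $\nabla f(\bx_\star)\ne0$, each agent drifts in the direction preferred by its own objective. For quadratics, this drift is $-\langle\nabla f(\bx_\star),\bx-\bx_\star\rangle$. For general objectives we use the extension
\[
d(\bx)=2\big[f(\bx_\star)-f(\bx)\big]+\langle\nabla f(\bx),\bx-\bx_\star\rangle .
\]
At a fixed point $a$ of the cycle $(1,k)$, and for invertible $W$,
\[
d(a)=2\big[f(\bx_\star)-f(a)-\langle\nabla f(a),\bx_\star-a\rangle\big]+\eta^{-1}a^\top(W^{-k}-I)a .
\]
So $d(a)$ is the sum of an optimization error and a consensus error, both nonnegative.

\begin{proposition}[Optimality under heterogeneity]\label{prop:drift}
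Suppose that $\ell=1$ and the objectives are arbitrary subject to Assumption~\ref{ass:f}, or that $\ell$ is arbitrary and the objectives are quadratic. Let $d_\star$ be the long-run average of $d(\bx_t)$ under equal allocation. There is a constant $C$ such that, for all $Q$ and all schedules in $\cA_Q(\ell,k)$ with the same initial point,
\[
\frac1T\sum_{t=0}^{T-1}d(\bx_t)\ge d_\star-\frac CT .
\]
\end{proposition}

\begin{proof}
For quadratics, apply Lemma~\ref{lem:cost} with $\xi=\be$, $X=W$, $Y=G$ and $g=-\eta\nabla f(\bx_\star)$.

Now let $\ell=1$, and normalize $\bx_\star=0$ and $f(0)=0$. Equal allocation is the proximal gradient method for
\[
\eta f(\bx)+\tfrac12\bx^\top(W^{-k}-I)\bx
\]
on the range of $W$, with the inverse taken on that range. This convex function tends to infinity along every ray from the origin, so it has a minimizer. The iterates therefore converge to a fixed point $a$~\cite{combettes2005}, and $d_\star=d(a)$.

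Put $b=a-\eta\nabla f(a)$ and $v=a+b$. For $\bx^+=\bx-\eta\nabla f(\bx)$, expansion gives
\begin{align*}
\|\bx^+-v\|^2-\|\bx-v\|^2-2\eta d(\bx)
={}&4\eta\big[f(\bx)+\langle\nabla f(\bx),a-\bx\rangle\big]\\
&+\eta^2\|\nabla f(\bx)-\nabla f(a)\|^2-\eta^2\|\nabla f(a)\|^2 .
\end{align*}
By convexity and smoothness, the bracket is at most $f(a)-\|\nabla f(\bx)-\nabla f(a)\|^2/(2L)$. The whole expression is thus at most $\phi:=4\eta f(a)-\eta^2\|\nabla f(a)\|^2$, with equality at $\bx=a$.

This inequality replaces \eqref{eq:runY}, while \eqref{eq:runX} holds with $X=W$. The cycle $a\to b\to a$ gives $\phi+\chi(k)=-2\eta d_\star$. Summing as in Lemma~\ref{lem:cost} completes the proof.
\end{proof}

We turn to the linear rate. The first regime contains all scalar problems with nonnegative weights, and it places no further restriction on the stepsize.

\begin{proposition}[Optimal rate for nonnegative weights]\label{prop:nonneg}
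Suppose that $W$ has nonnegative entries.
\begin{enumerate}
\item For every quadratic instance with commuting $H_1,\dots,H_N$, every schedule in $\cA_Q(\ell,k)$ satisfies
\begin{equation}\label{eq:nonneg}
\rho(\Phi)\ge\rho\big(W^{K/Q}G^{T/Q}\big)^Q\ge\rho_\star^Q .
\end{equation}
The first inequality holds for any sequence of $Q$ cycles.
\item Fix $m_1,\dots,m_N\in[0,L]$, not all zero, and define $\rho_\star$ using $H=\diag(m_n)$. Consider all objectives, in any dimension, such that $f_n$ is $L$-smooth and $m_n$-strongly convex. The worst-case Lipschitz constant of the map from initial to final iterate is at least $\rho_\star^Q$ for every schedule in $\cA_Q(\ell,k)$. For equal allocation it is at most $\rho_\star^{Q-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Simultaneous diagonalization reduces the claim to $M=1$. The first inequality is an equality if $K=0$ or $T=0$, so let both be positive. By continuity, we may assume that $W$ and $G$ are positive definite and that $W$ has positive entries. Then $\Phi$ has positive entries.

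For real $s$ and real diagonal $V$, define
\[
\psi(s,V)=\ln\rho(W^se^V)=2\ln\|W^{s/2}e^{V/2}\| .
\]
This continuous function is jointly convex, because
\[
\rho\big(W^{(s+s')/2}e^{(V+V')/2}\big)
=\rho\big(W^{s'/2}e^{V'/2}\,e^{V/2}W^{s/2}\big)
\le\|W^{s'/2}e^{V'/2}\|\,\|W^{s/2}e^{V/2}\| .
\]

Put $B_i=W^{k_i}G^{\ell_i}$. Let $p_0$ and $q_Q$ be positive right and left Perron vectors of $\Phi$. Define $p_i=B_ip_{i-1}$ and $q_{i-1}=B_i^\top q_i$. With entrywise operations, set $D_i=\diag\sqrt{p_i/q_i}$ and $w_i=\sqrt{p_iq_i}$. Then $D_Q=\rho(\Phi)D_0$.

The nonnegative matrix $\tilde B_i=D_i^{-1}B_iD_{i-1}$ satisfies $\tilde B_iw_{i-1}=w_i$ and $\tilde B_i^\top w_i=w_{i-1}$. So $\tilde B_i^\top\tilde B_i$ has a positive eigenvector with eigenvalue one, and $\|\tilde B_i\|=1$. Consequently,
\[
0\ge\ln\rho(\tilde B_i)=\psi\big(k_i,\ \ell_i\ln G+\ln D_{i-1}-\ln D_i\big).
\]
Average over $i$ and use convexity. The terms $\ln D_i$ telescope, giving
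\[
0\ge\psi\Big(\frac KQ,\ \frac TQ\ln G-\frac{\ln\rho(\Phi)}{Q}I\Big)
=\ln\rho\big(W^{K/Q}G^{T/Q}\big)-\frac{\ln\rho(\Phi)}{Q}.
\]
The second inequality in \eqref{eq:nonneg} holds because $\psi$ is nonincreasing in $s$.

2) The gradient step of agent $n$ is $(1-\eta m_n)$-Lipschitz. Given two runs of the algorithm, collect the $N$ distances between corresponding local variables in a vector. Since $W$ is nonnegative, the final vector is entrywise at most $\Phi$ times the initial one, where $\Phi$ is computed with $H=\diag(m_n)$. The Lipschitz constant is therefore at most $\|\Phi\|$, and $f_n(x)=m_n\|x\|^2/2$ attains this value. Now use \eqref{eq:nonneg} and \eqref{eq:equal}.
\end{proof}

When all $k_i$ coincide, \eqref{eq:nonneg} is a form of the classical results in~\cite{kingman1961,hutson2001}. Joint convexity in $(s,V)$ is what allows the number of rounds to vary.

The second regime allows signed weights and noncommuting Hessians. It also covers the mcDGD recursion $\bx_{t+1}=W^{k_t}\bx_t-\eta\nabla f(\bx_t)$ of~\cite{ren2026}. Let $\mu_1\le\mu_2$ be the two smallest eigenvalues of $\nabla^2F$, with $\mu_2:=L$ if $M=1$.

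\begin{proposition}[Optimal rate under an eigengap]\label{prop:gap}
Consider a quadratic instance with
\begin{equation}\label{eq:step}
\eta\le\frac{(1-\nu)^2(\mu_2-\mu_1)}{16L^2}.
\end{equation}
Let $A_s$ be either the mcDGD matrix $W^s-\eta H$ or the matrix $G^{1/2}W^sG^{1/2}$, which represents the cycle $(1,s)$ in the coordinates $G^{1/2}\be$. Then all integers $k_t\ge1$ with $\sum_{t<T}k_t\le Tk$ satisfy
\[
\rho(A_{k_{T-1}}\cdots A_{k_0})\ge\rho(A_k)^T .
\]
\end{proposition}

\begin{proof}
Put $\gamma=1-\nu$, $\epsilon=\eta L$, $\omega=4\epsilon^2/\gamma^2$ and $\beta=1-\gamma/2$. Condition \eqref{eq:step} gives
\begin{equation}\label{eq:small}
\epsilon\le\gamma^2/16,\qquad\omega\le\gamma^2/64,\qquad4\omega\le\eta(\mu_2-\mu_1).
\end{equation}
Let $B=I$ in the first case and $B=G^{1/2}$ in the second. In both cases $A_s-A_k=B\Delta_sB$, where $\Delta_s=W^s-W^k$. Throughout, $s\ge1$ is real, and $\lambda_1\ge\lambda_2$ denote the two largest eigenvalues of a matrix.

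\emph{Spectrum.} In the second case, $A_s$ has the same eigenvalues as $W^{s/2}GW^{s/2}$. Let $a$ be a consensus vector, and let $b$ be orthogonal to all consensus vectors. At $a+b$, the quadratic forms of $W^s-\eta H$ and $W^{s/2}GW^{s/2}$ are both at most
\[
\|a\|^2-\eta a^\top Ha+2\epsilon\|a\|\|b\|+\nu\|b\|^2
\le(1+\omega/2)\|a\|^2-\eta a^\top Ha+\beta\|b\|^2 .
\]
Since $\beta\le1-\epsilon$, the min--max principle gives
\begin{equation}\label{eq:eig}
\lambda_i(A_s)\le1-\eta\mu_i+\omega/2,\qquad i=1,2 .
\end{equation}
Testing with consensus vectors gives $\lambda:=\lambda_1(A_k)\ge1-\eta\mu_1$. As $A_k\succeq-\epsilon I$, we have $\lambda=\rho(A_k)$.

Let $u$ be a unit eigenvector for $\lambda$, and put $z=Bu$. Then $\lambda z=W^kz-\eta Hz'$, where $z'=z$ in the first case and $z'=W^kz$ in the second. The component $z_\perp$ orthogonal to consensus therefore satisfies $(\lambda-\nu)\|z_\perp\|\le\epsilon$. Since $\lambda-\nu\ge\gamma/2$, we obtain $\|z_\perp\|^2\le\omega$.

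\emph{One iteration.} Put $J=2uu^\top-I$ and
\begin{equation}\label{eq:cs}
c(s)=\lambda+z^\top\big[\Delta_s-\Delta_s^2(W^s+\beta I)^{-1}\big]z
=\lambda+\sum_jz_j^2\,(w_j^s-w_j^k)\frac{\beta+w_j^k}{\beta+w_j^s}.
\end{equation}
The sum runs over orthonormal eigenvectors of $W$ with eigenvalues $w_j\in(0,\nu]$, and $z_j$ are the corresponding coordinates of $z$. Since $w_j\le\beta$, we have $|c(s)-\lambda|\le2\omega$. By \eqref{eq:small}, $c(s)\ge\beta+\epsilon$. We check the three hypotheses of Lemma~\ref{lem:cone}.

First, $A_s+c(s)I\succeq B(W^s+\beta I)B\succ0$.

Second, for $y\perp u$, completing the square gives
\[
(u+y)^\top\big(A_s-c(s)J\big)(u+y)
\ge\lambda-c(s)+z^\top\Delta_sz+2(By)^\top\Delta_sz+(By)^\top(W^s+\beta I)By\ge0 .
\]
By homogeneity and continuity, $A_s\succeq c(s)J$.

Third, $u^\top A_su\ge\lambda-\omega$. For a unit vector $y\perp u$, Ky Fan's inequality, \eqref{eq:eig} and \eqref{eq:small} give
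\[
y^\top A_sy\le\lambda_1(A_s)+\lambda_2(A_s)-u^\top A_su
\le\lambda-\eta(\mu_2-\mu_1)+2\omega\le\lambda-2\omega\le c(s).
\]

Hence $A_sJA_s\succeq c(s)^2J$. The product $\Psi=A_{k_{T-1}}\cdots A_{k_0}$ thus satisfies, for every $m\ge1$,
\[
\|\Psi^mu\|^2\ge(\Psi^mu)^\top J\,\Psi^mu\ge\prod_tc(k_t)^{2m}.
\]
It follows that $\rho(\Psi)\ge\prod_tc(k_t)$.

\emph{Log-convexity.} By \eqref{eq:cs}, $c(s)$ is a constant plus $\sum_j\alpha_jp_j(s)$, where
\[
p_j(s)=\frac{w_j^s}{\beta+w_j^s},\qquad
\alpha_j=z_j^2\frac{(\beta+w_j^k)^2}{\beta}\le4z_j^2 .
\]
With $\theta_j=\ln(1/w_j)$, we have $p_j'=-\theta_jp_j(1-p_j)$ and $p_j''=\theta_j^2p_j(1-p_j)(1-2p_j)$. Moreover, $1-2p_j\ge\gamma/4$. The Cauchy--Schwarz inequality gives
\[
(c')^2\le\Big(\sum_j\alpha_j\theta_j^2p_j(1-p_j)\Big)\Big(\sum_j\alpha_jp_j(1-p_j)\Big)
\le\frac{4\omega}{\gamma}\,c''\le c\,c'' .
\]
So $\ln c$ is convex and nonincreasing on $[1,\infty)$. Jensen's inequality yields $\prod_tc(k_t)\ge c(k)^T=\lambda^T$.
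\end{proof}

Finally, we let the split between computation and communication vary as well. The next result also accounts for the full cost of rounding. Let
\[
\Gamma=\sup\Big\{\frac{-\ln\rho(W^kG^\ell)}{\ell\ccomp+k\ccomm}:\ \ell,k\in\mathbb{Z}_{\ge1},\ \min(\ell,k)=1\Big\}
\]
be the best decay per unit cost of these constant schedules.

\begin{proposition}[Division of the budget]\label{prop:split}
Under the hypotheses of part 1 of Proposition~\ref{prop:nonneg}, every schedule with $T,K\ge1$ and total cost $R=T\ccomp+K\ccomm$ satisfies
\[
-\ln\rho(\Phi)\le\frac{1+\sqrt2}{2}\,\Gamma R .
\]
\end{proposition}

\begin{proof}
Assume $\Gamma<\infty$ and $K\ge T$. The case $K<T$ follows by exchanging the roles of the two operations. Put $s=K/T$, $j=\lfloor s\rfloor$, $c=\ccomp/\ccomm$ and $r(s)=-\ln\rho(W^sG)$.

A cyclic shift does not change $\rho(\Phi)$, so we may cut the schedule into $T$ cycles. Then \eqref{eq:nonneg} gives $-\ln\rho(\Phi)\le Tr(s)$. By the properties of $\psi$, the function $r$ is nonnegative, concave and nondecreasing. Hence $r(s)\le\min\{sr(j)/j,\ r(j+1)\}$, and
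\[
\frac{-\ln\rho(\Phi)}{\Gamma R}\le\min\Big\{\frac{s(c+j)}{j(c+s)},\ \frac{c+j+1}{c+s}\Big\}.
\]
The first term increases in $s$ and the second decreases. Where they meet, their value is
\[
1+\frac{c}{(c+j)^2+j}\le1+\frac{c}{c^2+2c+2}\le\frac{1+\sqrt2}{2}.\qedhere
\]
\end{proof}

\section{Analytical Examples}

The benefit of equal allocation can be large. Take the slowed-down complete graph $W=\nu I+(1-\nu)\vecone\vecone^\top/N$ with $\nu>0$. Let $H=\mu I$, and draw the numbers of rounds $k_t$ independently from a common distribution. With $\theta=\E\nu^{k_t}$, the mean disagreement obeys a scalar recursion, and the stationary mean drift is
\[
\frac{\eta\|\nabla f(\bx_\star)\|^2}{\theta^{-1}-1+\eta\mu}.
\]
Geometrically distributed $k_t$ with mean $k$ give $\theta^{-1}=1+k(1-\nu)$. Equal allocation gives $\theta^{-1}=\nu^{-k}$. At the same average cost, the drift decays like $1/k$ in the first case and exponentially in the second.

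We next show that Proposition~\ref{prop:pade} is sharp. As a consequence, exact optimality of the rate does not extend to all instances.

\begin{proposition}[Largest gain from uneven allocation]\label{prop:sharp}
Let $\tau\in(0,2]$ and $\delta>0$. There are a quadratic instance with $M=3$, $W=\vecone\vecone^\top/N$ and $\eta=1/L$, and a schedule of $Q$ cycles with one round each, such that
\[
\|\Phi\|\le\frac{2-\tau}{2+\tau}+\delta,
\qquad\text{whereas}\qquad
\rho(WG^\ell)^Q\ge e^{-\tau-\delta}\quad\text{for every }\ell\ge1 .
\]
The schedule can be taken in $\cA_Q(\ell,1)$ for every sufficiently large $\ell$.
\end{proposition}

\begin{proof}
Put $c=2/(2+\tau)$, so that $2c-1=(2-\tau)/(2+\tau)$ and $2(1-c)/c=\tau$. Let $e_1,e_2,e_3$ be the standard basis, and let $p=e_1+\beta e_2$ with $\beta>0$ large. For $x\in\mathbb{R}^3$, write $x_\perp=(x_2,x_3)$.

\emph{An auxiliary product.} We allow \emph{paid} factors $\exp(-hpp^\top)$, which cost $h$. We also allow \emph{free} factors $\exp(-hP)$, where $P$ is an orthogonal projection with $Pe_1=0$. We construct a finite product whose norm is arbitrarily close to $2c-1$ and whose cost is arbitrarily close to $\tau$.

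Free factors approximate the orthogonal projection onto any subspace containing $e_1$. Projections onto slowly turning planes through $e_1$ turn $x_\perp$ to any direction, with an arbitrarily small loss of length. This is a standard device for products of projections~\cite{kopecka2014}. We first treat these projections and turns as exact. Only finitely many are used and all factors are contractions, so the total approximation error can be made arbitrarily small.

Begin by projecting onto $e_1$. The norm of the whole product is then the norm of the image of $e_1$, which we track. Apply a paid factor of cost $\ln(1/c)/\|p\|^2$. The state becomes $x=e_1-(1-c)p/\|p\|^2$, so that
\[
x_1-c=D:=(1-c)(1-\|p\|^{-2}),\qquad\|x_\perp\|=D/\beta .
\]
Fix a small $h>0$, and put $\theta=(1-e^{-h\|p\|^2})/\|p\|^2$. While $x_1>c-D$, turn $x_\perp$ so that $p^\top x=c$, and then apply $\exp(-hpp^\top)$.

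The paid factor replaces $x$ by $x-\theta cp$, so it lowers $x_1$ by $\theta c$. It does not decrease $\|x-ce_1\|$, because $p\perp x-ce_1$. Turns preserve that distance. Hence $\|x_\perp\|\ge D/\beta$ as long as $|x_1-c|\le D$. The required turn, which sets $x_2=(c-x_1)/\beta$, is therefore always possible.

The loop ends after $\lceil2D/(\theta c)\rceil$ repetitions. Finish by projecting onto $e_1$. As $h\to0$, the final state tends to $(c-D)e_1$ and the cost of the loop tends to $2D/c$. As $\beta\to\infty$, the norm tends to $2c-1$ and the total cost tends to $\tau$.

\emph{Realization by DGD.} Fix such a finite product, with cost $\tau'$. Put $P_0=pp^\top/\|p\|^2$. Let $P_1,\dots,P_m$ be the projections in its free factors, one of which is $I-e_1e_1^\top$.

For a large integer $q$, take $N=q^{m+1}$ agents. For $j=0,\dots,m$, give $q^j$ of them the Hessian $Lq^{-2j}P_j$. Give the others the zero function. Then $F$ is strongly convex, since $P_0+I-e_1e_1^\top\succ0$.

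On consensus vectors, the cycle $(\ell,1)$ acts as
\[
C(\ell)=I-\frac1N\sum_{j=0}^mq^j\big[1-(1-q^{-2j})^\ell\big]P_j .
\]
Take $\ell=q^{2i}$. Inside the sum, the coefficient of $P_j$ is at most $q^j$ for $j<i$ and at most $q^{2i-j}$ for $j>i$. Both bounds are at most $q^{i-1}$. As $q\to\infty$, therefore,
\[
C(q^{2i})=I-\frac{q^i}{N}\big(\kappa_iP_i+o(1)\big),
\]
where $\kappa_0=1$ and $\kappa_i=1-1/e$ for $i\ge1$. Since $q^i/N\to0$, repeating this cycle $\lceil hN/(\kappa_iq^i)\rceil$ times gives $\exp(-hP_i)+o(1)$.

Realize each factor in this way, and prepend one cycle to reach consensus. Then $\|\Phi\|$ is at most the norm of the auxiliary product plus $o(1)$. The paid factors use $(\tau'\|p\|^2+o(1))N$ cycles, and the free factors use $\mathcal{O}(N/q)$. Thus $Q=(\tau'\|p\|^2+o(1))N$.

On the other hand, $P_je_1=0$ for $j\ge1$. So, for every $\ell$,
\[
\rho(WG^\ell)^Q\ge\big(e_1^\top C(\ell)e_1\big)^Q\ge\Big(1-\frac1{N\|p\|^2}\Big)^Q\longrightarrow e^{-\tau'} .
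\]
Choosing the auxiliary product and then $q$ proves both inequalities. Any surplus gradient steps can be placed in the prepended cycle without affecting the bound, which proves the last claim.
\end{proof}

Take $\tau=2$ and repeat this schedule. Its decay exponent per round is at least $\ln(1/\delta)/Q$. The exponent of a constant schedule is at most $(2+\delta)/Q$, however many local steps it uses. The ratio is unbounded as $\delta\to0$. The construction uses widely separated curvatures and a schedule tuned to them, so it marks the limit of the theory and is not meant as a practical method.

\section{Conclusion and Future Work}

We compared equal consensus allocation with all competing schedules on the actual dynamics of DGD. It minimizes the long-run noise error and heterogeneity drift on every instance. It also has the best linear rate under either a nonnegativity condition or an eigengap condition. For general quadratics, the largest possible gain from uneven allocation is exactly the replacement of $e^{-\tau}$ by $(2-\tau)/(2+\tau)$ for $\tau\le2$.

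Our exact statements require $W\succeq0$ and round the ratio of the budgets to an integer. The results on residual errors concern time averages. We make no claim about the last iterate under heterogeneity, for which it can pay to save rounds for the end. It remains open whether, for non-integer ratios, Hajek's regular sequence minimizes the long-run error on every instance. The corresponding allocation problem for gradient tracking is also open.

\end{document}
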